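# Leader Selection under Independent Link Failures: A Doubly Logarithmic Approximation Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study leader selection in an undirected network of $n$ agents whose noisy links fail independently, with the goal of minimizing the expected total estimation error. Each agent has a prior of unit variance, so the error stays finite when the network disconnects. The known supermodularity analysis matches the error of the best $k$ leaders, up to a factor $1+\epsilon$, by using a logarithmic factor more leaders. We show that the correct overhead is doubly logarithmic. For fixed $\epsilon$ and polynomially bounded inverse noise variances, a randomized polynomial-time algorithm reaches this error with $O(k\log\log n)$ leaders, for every topology and all failure probabilities. This order is optimal unless NP has randomized algorithms with running time $N^{O(\log\log\log N)}$. With only a constant factor more leaders, it is NP-hard even to come within some fixed power of $n$ of the optimal error. The upper bound rests on a new correlation inequality for effective resistance in randomly failing networks.**

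## I. Introduction

In sensor localization, clock synchronization and formation control, agents infer their states from noisy measurements relative to their neighbors. A few leaders know their states exactly. The error variance of a follower is its effective resistance to the leaders [1], so performance depends on where the leaders are placed. In a wireless network, they must be placed before it is known which links will work.

Clark and Poovendran [2] showed that the total error is supermodular in the leader set. They posed two problems: minimize the error with $k$ leaders, and meet an error bound with the fewest leaders. They also introduced the version with independent link failures, developed further in [3]. Since expectation preserves supermodularity, the greedy algorithm approaches the optimal error with a logarithmic factor more leaders [4], [5]. To our knowledge, this remains the best guarantee under link failures. Whether the error has useful structure beyond supermodularity is raised as an open question in [3].

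For static networks, such structure is known. The problem is an instance of column subset selection [6]–[8], so $O(k/\epsilon)$ leaders achieve $1+\epsilon$ times the optimal error [9]. That argument concerns a single covariance matrix. It does not apply to an expected error, which may be dominated by rare patterns of failures.

In this paper, we determine the overhead needed under independent failures. We assume that every agent has a prior of unit variance, and we let $\kappa$ be one plus the largest weighted degree. Our contributions are the following:

- We give a randomized algorithm that achieves $1+\epsilon$ times the error of the best $k$ leaders using $O(k(\log\log(n\kappa)+\log(1/\epsilon)))$ leaders. Its running time is polynomial in $n$, $\kappa$ and $1/\epsilon$. The same factor holds for meeting an error bound to within $1+\epsilon$.
- We show that the factor $\log\log n$ is necessary, even when all links have the same failure probability and $\kappa\le n^4$, unless NP has algorithms with running time $N^{O(\log\log\log N)}$.
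- We show that with any constant overhead it is NP-hard to approximate the error within some fixed power of $n$. Link failures therefore make the problem much harder than its static version.
- We prove an uncrossing inequality for effective resistance, from which the upper bound follows.

The inequality is an electrical counterpart of the percolation inequalities of van den Berg and Kahn [10] and of van den Berg, Häggström and Kahn [11]. Our packing lemma adapts an argument of Kozma and Nitzan [12, Lemma 2]. Those results concern connectivity, which can be decided by exploring a cluster. Resistance has no such cluster, and we explore with random walks instead. Uncrossing of deterministic cuts has long been used in source location [13].

Section II gives the model and the inequality. Section III presents the algorithm, and Section IV the lower bounds. Section V concludes. Proofs of the lemmas are in the appendix.

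TABLE I. NOTATION

| Notation | Definition |
|---|---|
| $V$, $n$ | Set of agents and its size |
| $w_e$, $p_e$ | Conductance and availability probability of link $e$ |
| $\omega$, $\mu$ | Configuration of available links and its law |
| $\kappa$, $\ell$ | $1+\max_v\sum_{e\in E,\,e\ni v}w_e$ and $\log_2(4n\kappa)$ |
| $R_\omega(S,u)$ | Error variance of agent $u$ with leader set $S$ |
| $\bar R(S,u)$, $\bar R(S)$ | $\mathbf E R_\omega(S,u)$ and its sum over $u$ |
| $S+v$, $S-v$ | $S\cup\{v\}$ and $S\setminus\{v\}$ |
| $C$ | An absolute constant, which may change between uses |

## II. Background and Preliminaries

### A. System model

Let $(V,E)$ be an undirected graph. Link $e$ provides a relative measurement with noise variance $1/w_e$. It is available with probability $p_e>0$, independently of the other links. We write $\omega_e=1$ if $e$ is available and $\omega_e=0$ otherwise.

A follower that may be cut off from all leaders has infinite expected error unless it has other information. We therefore give each agent a prior estimate with a common variance, scaled to 1. Equivalently, each agent is joined to a reference node $0$ by a link of conductance 1 that never fails.

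Let $L_\omega$ be the weighted Laplacian of the available links of $E$. For $u\notin S$, the variance $R_\omega(S,u)$ is the $(u,u)$ entry of the inverse of the submatrix of $L_\omega+I$ indexed by $V\setminus S$. It lies in $[1/\kappa,1]$. For $u\in S$ it is zero.

### B. Effective conductance and random walks

For a function $g$ on $V\cup\{0\}$, let $\mathcal E_\omega(g)=\sum_e\omega_ew_e(\nabla_eg)^2$. Here $\nabla_eg$ is the difference across $e$, and the sum includes the reference links. Define

$$\operatorname{cap}_\omega(U,Z)=\min\{\mathcal E_\omega(g): g=1\text{ on }U,\ g=0\text{ on }Z\cup\{0\}\},$$

with value $\infty$ if the constraints conflict. This quantity is nondecreasing in $\omega$, $U$ and $Z$, and $R_\omega(S,u)=1/\operatorname{cap}_\omega(u,S)$.

Our random walks run in continuous time. A walk tries each incident link at rate $w_e$ and crosses it if it is available. We use the following standard facts (see [14]).

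- The minimizer $g(v)$ is the probability that a walk from $v$ reaches $U$ before $Z\cup\{0\}$.
- The excursions from $u$ form a Poisson process, indexed by the time spent at $u$. Those that visit $Z\cup\{0\}$ have rate $\operatorname{cap}_\omega(u,Z)$.
- If $Z\cup\{0\}$ is merged into one node, the excursions from that node that visit $U$ have rate $\operatorname{cap}_\omega(U,Z)$.

### C. Tails and supermodularity

For $t>0$, define a tail probability and a smoothed version of it:

$$\pi_t(S,u)=\Pr(R_\omega(S,u)\ge t),\qquad z_t(S,u)=\mathbf E\,(1+t\operatorname{cap}_\omega(u,S))^{-4}.$$

Omitting the arguments $(S,u)$, we have

$$t\pi_t\le\bar R,\qquad tz_t\le\bar R,\qquad \pi_t\le16z_t,\tag{1}$$

$$z_t\le32\max_{x=0,1,\dots}2^{-3x}\pi_{t2^{-x}},\qquad \bar R\le2\ell\max_{t=1,\frac12,\frac14,\dots}t\pi_t.\tag{2}$$

The bounds in (1) hold before taking expectations. Those in (2) follow by splitting the range of $R_\omega$ into dyadic intervals.

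Since $\mathcal E(g\vee g')+\mathcal E(g\wedge g')\le\mathcal E(g)+\mathcal E(g')$, the function $\operatorname{cap}_\omega(u,\cdot)$ is submodular. A convex decreasing function of it is supermodular. Hence both $f=\bar R(\cdot)$ and $f=z_t(\cdot,u)$ satisfy

$$\sum_{o\in O}\big(f(S)-f(S+o)\big)\ge f(S)-f(S\cup O).\tag{3}$$

### D. An uncrossing inequality

Fix an agent $u$, a number $t>0$, and sets $Z_1\subseteq Z_1'$ and $Z_2\subseteq Z_2'$ of other agents.

*Definition 1:* Configurations $(a,b,\eta)$ are *compatible* if there is a set $U\subseteq V$ containing $u$ such that

$$\operatorname{cap}_a(U,Z_1)\le\operatorname{cap}_a(u,Z_1)+\tfrac1t,\qquad \operatorname{cap}_b(U,Z_2)\le\operatorname{cap}_b(u,Z_2)+\tfrac1t,\tag{4}$$

$\eta\le a\vee b$ on all links, and $\eta=a\wedge b$ on links with no endpoint in $U$.

*Lemma 1:* Let $\lambda\ge1$. For $j=1,2$, let $\phi_j\ge0$ be a nonincreasing function of $\omega$ that vanishes unless $\operatorname{cap}_\omega(u,Z_j')\le\lambda/t$. Put $f_j(\omega)=\phi_j(\omega)e^{-t\operatorname{cap}_\omega(u,Z_j)}$. If $F\ge0$ satisfies $F(\eta)\ge f_1(a)f_2(b)$ for all compatible $(a,b,\eta)$, then

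$$\mathbf Ef_1\;\mathbf Ef_2\le C\lambda^{12}\,\mathbf EF\;z_t(Z_1'\cup Z_2',u).$$

We use two consequences. The first says that the tail of the resistance is approximately log-supermodular in the leader set.

*Lemma 2:* For all $A,B\subseteq V$, $u\in V$ and $t>0$,

$$\pi_t(A,u)\,\pi_t(B,u)\le C\,\pi_{t/4}(A\cap B,u)\,z_t(A\cup B,u).$$

The second is a packing bound. In any set of agents, few members are served much better by $k$ given leaders than by the other members.

*Lemma 3:* There is $K=O(\ell^{13})$ such that, for all $X,O\subseteq V$ with $|O|\le k$ and $k\ge1$, at most $5k\ell$ agents $u\in X$ satisfy $\bar R(X-u,u)>K\bar R(O,u)$.

## III. Problem Formulation – Leader Selection with Link Failures

### A. The two selection problems

The problems of [2], [3] are

$$R_k^*=\min\{\bar R(S):|S|\le k\},\qquad k^*(\alpha)=\min\{|S|:\bar R(S)\le\alpha\}.$$

*Theorem 1:* Let $0<\epsilon<1$. There are randomized algorithms, running in time polynomial in the input length, $\kappa$ and $1/\epsilon$, that achieve the following with probability at least $2/3$.

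(a) Given $k$, return $S$ with $\bar R(S)\le(1+\epsilon)R_k^*$ and $|S|=O(k\log(\ell/\epsilon))$.

(b) Given $\alpha$, return $S$ with $\bar R(S)\le(1+\epsilon)\alpha$ and $|S|=O(k^*(\alpha)\log(\ell/\epsilon))$.

The usual greedy analysis spends $k$ leaders for each constant-factor reduction of the error. We instead apply greedy selection to logarithms of errors, and only for about $k\ell^{O(1)}$ agents. The next two subsections justify these two changes.

### B. A logarithmic potential

For an agent $u$, a target $\theta>0$ and $j\in\mathbb Z$, put

$$\Delta_j(S)=\log_2\frac{2^jz_{2^j}(S,u)}{\theta},\qquad \psi_{u,\theta}(S)=\sum_{j\in\mathbb Z}\Delta_j(S)^+,$$

where $x^+=\max(x,0)$. Since $\operatorname{cap}_\omega(u,S)\ge1$, we have $\Delta_j\le\log_2(1/\theta)-|j|$. Thus $\psi_{u,\theta}\le C\ell^2$ whenever $\theta\ge1/(n^2\kappa)$. By (1) and (2),

$$\bar R(S,u)\le\theta\ \Rightarrow\ \psi_{u,\theta}(S)=0,\qquad \psi_{u,\theta}(S)\le1\ \Rightarrow\ \bar R(S,u)\le64\ell\theta.\tag{5}$$

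*Lemma 4:* There is an absolute constant $c_0\in(0,1)$ such that, if $\bar R(O,u)\le c_0\theta$, then for every $S$,

$$\sum_{o\in O}\big(\psi_{u,\theta}(S)-\psi_{u,\theta}(S+o)\big)\ge c_0\,\psi_{u,\theta}(S).$$

### C. Random ordering of the agents

Let $v_1,\dots,v_n$ be a uniformly random ordering of $V$, and let $P_i=\{v_1,\dots,v_i\}$.

*Lemma 5:* With probability at least $0.9$, every $S\subseteq V$ satisfies

$$\bar R(S)\le C\ell^2\sum_{i=1}^n\frac ni\,\bar R(S\cup P_{i-1},v_i).\tag{6}$$

### D. Optimization algorithm

Assume $1\le k<n$, so that $1/\kappa\le R_k^*\le n$. We try every power of two $\hat R$ in $[1/\kappa,2n]$ and keep the best output. We may therefore assume $R_k^*\le\hat R\le2R_k^*$. Define

$$\delta=\frac{10\ell\hat R}{c_0k},\qquad \theta_i=\frac{\delta i}{n},\qquad \psi_i(S)=\psi_{v_i,\theta_i}(S\cup P_{i-1}),\qquad \Psi=\sum_i\psi_i.$$

The algorithm is shown in Figure 1.

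```
CHOOSE_LEADERS_WITH_LINK_FAILURES
Input: network, budget k, accuracy ε, estimate of the optimum
Output: leader set S
Initialization: draw the ordering v_1, ..., v_n;  S ← ∅
Phase 1: repeat C k log ℓ times
             S ← S + argmin_v Ψ(S + v)
Phase 2: S ← S ∪ { v_i : ψ_i(S) > 1 }
Phase 3: repeat C k log(ℓ/ε) times
             S ← S + argmin_v R̄(S + v)
return S
```

Fig. 1. Algorithm for Theorem 1(a).

*Proof of Theorem 1:* First suppose that expectations are computed exactly. Let $O$ attain $R_k^*$, and let

$$I=\{i:\bar R(P_{i-1},v_i)>K\bar R(O,v_i)\}.$$

We bound $|I|$ by backwards analysis [15]. Given $P_i$, the agent $v_i$ is uniform in $P_i$, so Lemma 3 gives $\Pr(i\in I)\le5k\ell/i$. Also, $\bar R(O,v_i)$ has mean $R_k^*/n$, and $\sum_i1/i\le\ell$. By Markov's inequality and Lemma 5, with probability at least $0.7$ we have (6) together with

$$|I|\le50k\ell^2,\qquad \sum_i\frac ni\bar R(O,v_i)\le10\ell\hat R.\tag{7}$$

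Fix such an ordering.

By (5), if $\psi_i(\emptyset)>0$, then either $i\in I$ or $K\bar R(O,v_i)>\theta_i$. By (7), the second case occurs for at most $Kk$ indices. Hence $\Psi(\emptyset)\le Ck\ell^{15}$.

Again by (7), at most $k$ indices have $\bar R(O,v_i)>c_0\theta_i$. Add those agents to $O$ to form $O'$, so that $|O'|\le2k$. Lemma 4 applies with $O'$ to every $\psi_i$. Each step of Phase 1 therefore multiplies $\Psi$ by at most $1-c_0/(2k)$. The phase ends with $\Psi\le k$, and so Phase 2 adds at most $k$ agents.

After Phase 2, (5) gives $\frac ni\bar R(S\cup P_{i-1},v_i)\le64\ell\delta$ for every $i$. We use this bound for $i\in I$, and the definition of $I$ for the other indices. Then (6) and (7) give

$$\bar R(S)\le C\ell^2\big(64\ell\delta|I|+10K\ell\hat R\big)\le C\ell^{16}R_k^*.$$

By (3), each step of Phase 3 multiplies $(\bar R(S)-R_k^*)^+$ by at most $1-1/k$. This proves (a) with exact expectations.

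Only levels $|j|\le2\ell$ contribute to $\Psi$. Every expectation used is therefore that of a variable which is either identically zero or confined to $[(n\kappa)^{-O(1)},n]$. By Hoeffding's inequality, polynomially many samples estimate all of them within any prescribed inverse-polynomial relative error, with probability $0.99$. Such errors add an arbitrarily small inverse-polynomial term to each greedy step and change only constants in Phase 2.

For (b), run (a) with accuracy $\epsilon/3$ for every $k$. Among the outputs, $\emptyset$ and $V$, return a smallest set whose estimated error is at most $(1+2\epsilon/3)\alpha$. The output for $k=k^*(\alpha)$ qualifies whenever that run succeeds. ■

## IV. Hardness of Leader Selection with Link Failures

*Theorem 2:* Fix $p\in(0,1)$, and consider networks with $\kappa\le n^4$ and $p_e=p$ for all $e\in E$.

(a) For every constant $b\ge1$ there is $c>0$ such that it is NP-hard to find $S$ with $|S|\le bk$ and $\bar R(S)\le n^cR_k^*$.

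(b) There is $c>0$ such that no polynomial-time algorithm finds, for all large $n$, a set $S$ with
$$|S|\le ck\log\log n,\qquad \bar R(S)\le2^{c\sqrt{\log n}}R_k^*,$$
unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log\log N)})$. For randomized algorithms, replace DTIME by BPTIME.

Both statements also hold for the error-bound problem, with $k^*(\alpha)$ and $\alpha$ in place of $k$ and $R_k^*$.

### A. Set cover with small sets

We use the reduction of Lund and Yannakakis [16] with parallel repetition [17]; see [18, Section 16.4]. For an integer $\beta\ge2$, it maps a formula of size $N$, in time $N^{O(\log\beta)}2^{O(\beta)}$, to a set system and an integer $k$ with these properties:

- If the formula is satisfiable, there is a cover with $k$ sets. Otherwise, every cover has more than $\beta k$ sets.
- Each set has $2^{O(\beta)}$ elements, and each element lies in $2^{O(\beta)}$ sets.

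The second property holds because $O(\log\beta)$ repetitions give degrees and alphabets of size $\beta^{O(1)}$, and each edge carries a partition system of size $2^{O(\beta)}$.

Choose $m=2^{O(\beta)}$ large enough to bound the set sizes and frequencies, and to allow a greedy coloring of the elements with colors $1,\dots,m$ in which no set contains a color twice. Add singleton sets until each element lies in exactly $m$ sets. Let $M$ be the number of elements, so there are at most $mM$ nonempty sets. By taking disjoint copies, assume $M\ge N$. We may also assume $M\le mk$, since otherwise no cover of size $k$ exists.

### B. The network

Let $y$ be the least integer with $q:=(1-p)^y\le M^{-1/m^2}$, and let $\Gamma=\lceil q^{-m-1}\rceil$. The network has three kinds of components, where $n$ denotes the final number of agents.

- A *block* is a clique whose links have conductance $n^2\Gamma$.
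- A *fuse* is a set of $y$ disjoint links of conductance $n^2\Gamma$ between two blocks. It is *broken* if all its links fail, which has probability $q$.
- A *bundle* of strength $s$ is a complete bipartite graph with equal conductances summing to $s$.

There is one base block of $2M$ agents. Half of them receive fuses and the other half receive bundles.

Each set $\sigma$ has a *chain* of blocks $B_{\sigma,0},\dots,B_{\sigma,m}$, with $M$ agents each. Fuses join consecutive blocks, and a fuse joins $B_{\sigma,m}$ to the base. Each chain block also has a bundle of strength $M\Gamma$ to the base.

Each element of color $i$ has a block of $M\Gamma^i$ agents. For every set $\sigma$ containing the element, this block has a bundle of strength $M\Gamma^{i+1}$ to $B_{\sigma,i}$.

Different colors thus operate at different scales of resistance. This lets a single leader at the head of a chain protect all the elements of its set.

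*Proof of Theorem 2:* We take $m\le(\log M)^{1/4}$ and $M$ large. Then $\Gamma^m$ and $n$ are polynomial in $M$, and $\kappa\le n^4$. Below, $C_p$ denotes a constant depending only on $p$.

*A small cover gives small error.* Given a cover of size $k$, place one leader in the base and one in $B_{\sigma,0}$ for each chosen set $\sigma$.

Outside an event of probability $n^{O(1)}e^{-\Omega(M)}$, every block is connected and every bundle retains a fraction $p/2$ of its strength. The exceptional event contributes at most $1/\Gamma$ to the expected error. We bound resistances by energies of unit flows. Routing along spanning trees of blocks and unbroken fuses costs at most $n/(n^2\Gamma)$ per agent, and hence at most $1/\Gamma$ in total.

Apart from this cost, each chain block has total error at most $2/(p\Gamma)$, by routing through its bundle to the base. An element block of color $i$ satisfies the same bound if some adjacent $B_{\sigma,i}$ is joined to a leader by unbroken fuses. Otherwise its total error is at most 1, by routing through its reference links.

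The last case requires a broken fuse between $B_{\sigma,i}$ and the base in each of the element's $m$ chains. It also requires one between $B_{\sigma,0}$ and $B_{\sigma,i}$ in a chosen chain. These events are independent, so the case has probability at most $(mq)^{m+1}$. Summing over all blocks gives

$$R_{k+1}^*\le C_p\,k\,m^{m+4}q^{m+1}.\tag{8}$$

*Uncovered elements give large error.* Let $|S|\le(\beta-1)k$. For each leader in a chain, select the set of that chain. For each leader in an element block, select any set containing that element.

Consider an element of color $i$ that remains uncovered. Let $A$ consist of its block and the blocks $B_{\sigma,0},\dots,B_{\sigma,i}$ of its $m$ chains. Then $A$ contains no leader. With probability $q^m$, all $m$ fuses leaving $A$ are broken. The other links leaving $A$ are reference links, bundles to the base, and bundles to elements of colors below $i$. Their total conductance is at most

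$$M\Gamma^i+m(m+1)M+m(m+1)M\Gamma+m^2M\Gamma^i\le6m^2M\Gamma^i.$$

Using the indicator of $A$ as a test function, the element block has expected total error at least $q^m/(6m^2)$. Therefore either

$$\bar R(S)\ge kq^m/(6m^2),\tag{9}$$

or fewer than $k$ elements are uncovered. In the latter case we obtain a cover of size at most $\beta k$.

*Choice of parameters.* The ratio of the bounds in (9) and (8) is at least
$$M^{1/m^2}/(C_pm^{m+6})=n^{\Omega(1/m^2)}.$$
Suppose that an algorithm, run with budget $k+1$, beats this ratio using at most $(\beta-1)k$ leaders. It then yields a cover of size at most $\beta k$ whenever the formula is satisfiable, and so decides satisfiability.

For (a), take a constant $\beta\ge2b+1$. For (b), take $\beta$ to be a small constant multiple of $\log\log N$, so that $m\le(\log M)^{1/4}$. Then $n=N^{O(\log\log\log N)}$, we have $\beta=\Omega(\log\log n)$, and the ratio is $2^{\Omega(\sqrt{\log n})}$. For the error-bound problem, let $\alpha$ be the right side of (8). ■

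## V. Conclusion

For polynomially bounded $\kappa$ and fixed $\epsilon$, reaching $1+\epsilon$ times the optimal expected error in polynomial time takes a factor $\Theta(\log\log n)$ more leaders, under the complexity assumption of Theorem 2. This lies strictly between the constant overhead of static networks and the logarithmic bound given by supermodularity.

Our constants are large, and we make no claim about practical performance. The lower bound uses links with different noise variances. It remains open whether a constant overhead suffices when all variances are equal, and whether the running time can be made polynomial in $\log\kappa$.

## Appendix

The coupling below follows the transport proof [20] of the four functions theorem [19]. Adaptive orders of revealing links are used for percolation in [11], [21]. The difficulty here is that the walks which choose the order move in a configuration that depends on their own past. Step 4 controls this dependence.

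### Proof of Lemma 1

Assume $\mathbf Ef_1,\mathbf Ef_2>0$, and put $Z'=Z_1'\cup Z_2'$. Links that never fail are regarded as revealed from the start.

*Step 1: The coupling.* We generate $a$ and $b$, with laws proportional to $f_1\mu$ and $f_2\mu$, one link at a time. When $e$ is revealed, let $r_e^a$ be the probability under the first law that $a_e=1$, given the revealed part of $a$. Define $r_e^b$ similarly. Draw a fresh uniform $\tau\in[0,1]$, and set $a_e=\mathbf 1[\tau<r_e^a]$ and $b_e=\mathbf 1[\tau<r_e^b]$.

Equivalently, $a$ may be sampled in advance, with each $b_e$ drawn given $a_e$ and the past. When $a_e=1$, we then have $b_e=1$ with probability $\rho_e=\min(1,r_e^b/r_e^a)$. We set $\rho_e=1$ if $r_e^a=0$.

*Step 2: The exploration.* We run a sequence of walks from $u$, each driven by its own independent clocks. A walk of *duration* $d$ finishes once it has spent time $d$ at $u$. When a walk tries an unrevealed link $e$, we reveal it and set

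$$\xi_e=a_e\wedge b_e,\qquad \eta_e=a_e\vee b_e.$$

The walks move in the configuration $\xi$.

Each walk keeps a product $M^a$, initially 1, over the links it reveals. The factor for $e$ is $\rho_e$ if $\xi_e=1$, and $(1-p_e\rho_e)/(1-p_e)$ if $\xi_e=0$. It keeps a second product $M^b$, with the roles of $a$ and $b$ exchanged. The walk is *aborted* as soon as $M^a+M^b\ge4$.

Put $\Lambda=10^5\lambda^3/t$ and $s=1/(4000\Lambda)$, and fix a large integer $J$. There are stages $j=J,J-1,\dots,1$. Stage $j$ runs up to $5j$ walks of duration $2^{-j}s$. As soon as one finishes, the next stage begins. If all are aborted, the exploration ends. The durations of all possible walks sum to at most $10s$.

Let $U$ be the set of visited nodes. Reveal the remaining links in a fixed order, now setting $\xi_e=a_e\vee b_e$ and $\eta_e=a_e\wedge b_e$. Let $G$ be the event that $U$ avoids $Z'\cup\{0\}$ and satisfies (4). On $G$, the triple $(a,b,\eta)$ is compatible.

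*Step 3: Likelihood ratios.* Let $x$ be one of $a,b,\xi,\eta$. For each link, divide the conditional probability of the value taken by $x_e$, given the past, by the probability of that value under $\mu$. Let $D_x$ be the product of these ratios.

Let $Q_x$ be the modified experiment in which each $x_e$ equals 1 with probability $p_e$, while everything else keeps its conditional law. A run is discarded if it draws a value that was originally impossible. For $Y\ge0$, counted as zero on discarded runs,

$$\mathbf E[Y/D_x]=\mathbf E_{Q_x}[Y].\tag{10}$$

Under $Q_x$, the values $x_e$ can be read from one configuration with law $\mu$, independent of all clocks.

At each step, $(\xi_e,\eta_e)$ equals $(a_e,b_e)$ or $(b_e,a_e)$. The choice is determined by the past, through the order of $r_e^a$ and $r_e^b$. Hence

$$D_\xi D_\eta=D_aD_b=\frac{f_1(a)f_2(b)}{\mathbf Ef_1\,\mathbf Ef_2}.\tag{11}$$

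*Step 4: $\Pr(G)\ge0.9$.* We treat the conditions involving $a$. Those involving $b$ are symmetric.

Given $a$, and independently of the exploration, run a walk in $a$ from the merged node $Z_1\cup\{0\}$ until it has spent time $t$ there. Condition this walk to avoid $u$. By the Poisson property, the conditioning simply deletes the excursions that visit $u$. Let $W$ be the range of this walk together with $Z_1'\cup\{0\}$.

The conditioning event has probability $e^{-t\operatorname{cap}_a(u,Z_1)}$, which cancels the exponential in $f_1$. The joint law of $(a,W)$ is therefore proportional to

$$\mu(a)\,\phi_1(a)\times(\text{a function of }W\text{ and of the states of the links touching }W).\tag{12}$$

Let $g$ be the minimizer for $\operatorname{cap}_a(u,Z_1)$. Put $\gamma=1/(300\lambda)$ and $H=\{g\ge1-\gamma\}$. The test function $\min(1,g/(1-\gamma))$ shows that the conditioned walk visits $H$ with probability at most

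$$t\big(\operatorname{cap}_a(H,Z_1)-\operatorname{cap}_a(u,Z_1)\big)\le\lambda\big((1-\gamma)^{-2}-1\big)\le0.01.$$

If it does not, then $(g-1+\gamma)^+/\gamma$ vanishes on its range. Subadditivity of $\operatorname{cap}_a(u,\cdot)$ then gives

$$\operatorname{cap}_a(u,W)\le(\gamma^{-2}+1)\lambda/t\le\Lambda.\tag{13}$$

Now consider one exploring walk, of duration $d$. Let $B$ be the event that, while running, it tries a link into $W$ that is available in $a$. We claim that

$$\Pr(B\text{ and (13)})\le4d\Lambda.\tag{14}$$

Condition on the exploration before this walk, on $W$, and on the values of $a$ on links touching $W$. Let $E_0$ be the set of unrevealed links that do not touch $W$. By (12), the conditional law of $a$ on $E_0$ is $\mu$ reweighted by $\phi_1/\bar\phi$, where $\bar\phi$ is the $\mu$-average of $\phi_1$ over these coordinates. Let $\mathbf E_0$ refer to the experiment without this reweighting. In that experiment we stop if the revealed values force $\phi_1(a)=0$.

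Follow the walk until it ends or $B$ occurs. Form $\tilde a\le a$ by replacing $a_e$ with $\xi_e$ on the links of $E_0$ revealed so far. Let $M'$ be the product of the factors of $M^a$ over those links. Under $\mathbf E_0$, each such $\xi_e$ equals 1 with conditional probability $p_e\rho_e$. Thus $M'$ is the likelihood ratio of $\tilde a$ on $E_0$, in the sense of Step 3.

Any other link revealed by this walk before $B$ touches $W$ and is unavailable in $a$, so its factor is at least 1. Hence $M'\le M^a<4$ on $B$.

Let $\omega'\le\tilde a$ be obtained by also substituting $\xi_e$ on the links revealed by earlier walks that do not touch $W$. On $B$, the same clocks make a walk of duration $d$ in $\omega'$ reach $W$. Define

$$Y=\phi_1(\tilde a)\,\mathbf 1[\operatorname{cap}_{\tilde a}(u,W)\le\Lambda]\,\mathbf 1[\text{that walk in }\omega'\text{ reaches }W].$$

Since $\phi_1$ is nonincreasing, the conditional probability in (14) is at most $4\mathbf E_0[Y/M']/\bar\phi$. After the change of measure (10), $\tilde a$ has law $\mu$ on $E_0$ and is independent of the clocks. Given $\tilde a$, the walk reaches $W$ with probability at most $d\operatorname{cap}_{\omega'}(u,W)$. So $\mathbf E_0[Y/M']\le d\Lambda\bar\phi$, which proves (14).

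Summing (14) over the walks gives $\Pr(U\cap W\ne\emptyset)\le0.01+40s\Lambda=0.02$. On the other hand, if $U$ meets $Z_1'\cup\{0\}$, then it meets $W$. If it does not, then given $a$ and $U$ it meets $W$ with probability

$$1-\exp\big(-t(\operatorname{cap}_a(U,Z_1)-\operatorname{cap}_a(u,Z_1))\big).$$

This exceeds $1/2$ when the first inequality in (4) fails. The conditions involving $a$ therefore fail with probability at most $0.04$, and $\Pr(G)\ge0.9$.

*Step 5: The probability of $G$ under $Q_\xi$.* Under $Q_\xi$, the sum $M^a+M^b$ is a nonnegative martingale starting at 2. Each walk is therefore aborted with conditional probability at most $1/2$. A given walk of duration $d$ finishes while avoiding $Z'\cup\{0\}$ with probability at most $\mathbf Ee^{-d\operatorname{cap}_\omega(u,Z')}$.

If $j$ is the last stage in which a walk finishes, then the next $5(j-1)$ walks are all aborted. Hence

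$$Q_\xi(G)\le2^{-5J}+\sum_{j\ge1}5j\,2^{-5(j-1)}\,\mathbf Ee^{-2^{-j}s\operatorname{cap}_\omega(u,Z')}\le2^{-5J}+Cz_s(Z',u).$$

The last step uses $e^{-2^{-j}y}\le C2^{4j}(1+y)^{-4}$. Also, $z_s\le(t/s)^4z_t\le C\lambda^{12}z_t$.

*Step 6: Conclusion.* By (11), compatibility, the Cauchy–Schwarz inequality and (10),

$$\Pr(G)\sqrt{\mathbf Ef_1\mathbf Ef_2}\le\mathbf E\sqrt{\frac{\mathbf 1_G}{D_\xi}\cdot\frac{F(\eta)}{D_\eta}}\le\sqrt{Q_\xi(G)\,\mathbf EF}.$$

Apply Steps 4 and 5, and let $J\to\infty$. ■

### Proof of Lemma 2

For any compatible triple,

$$\operatorname{cap}_\eta(u,Z_1\cap Z_2)\le\operatorname{cap}_a(U,Z_1)+\operatorname{cap}_b(U,Z_2).\tag{15}$$

To see this, let $g_1,g_2$ be the minimizers on the right, and test with $g=g_1\vee g_2$. Consider a link available in $\eta$. If it does not touch $U$, it is available in both $a$ and $b$, and $|\nabla g|\le\max_j|\nabla g_j|$. If it touches $U$, it is available in at least one of them, and $|\nabla g|=\min_j|\nabla g_j|$. Summing over links gives (15).

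The lemma is trivial if $u\in A\cup B$. Otherwise, apply Lemma 1 with $Z_1=Z_1'=A$, $Z_2=Z_2'=B$, $\lambda=1$ and $\phi_j=\mathbf 1[\operatorname{cap}(u,Z_j)\le1/t]$. Then $\mathbf Ef_j\ge e^{-1}\pi_t(Z_j,u)$. By (4) and (15), we may take $F=\mathbf 1[\operatorname{cap}(u,A\cap B)\le4/t]$. ■

### Proof of Lemma 3

Suppose that more than $5k\ell$ agents satisfy the inequality. Discard those in $O$. By (2), each remaining $u$ has a dyadic level $t\le1$, among at most $\ell$ possibilities, with

$$2\ell\,t\,\pi_t(X-u,u)\ge\bar R(X-u,u)\ge1/\kappa.\tag{16}$$

Some level $t$ is shared by a set $Y$ of at least $4k$ agents. Each $u\in Y$ has $\pi_t(Y-u,u)\ge\pi_t(X-u,u)\ge e^{-2\ell}$.

Let $\Phi(\omega)=\sum_{x\in Y}\operatorname{cap}_\omega(x,Y-x)$, and let $\nu$ be the law proportional to $e^{-t\Phi}\mu$. Nonincreasing functions are positively correlated under $\mu$, by Harris's inequality [14]. Hence $\mathbf Ee^{-t\Phi}\ge e^{-3\ell|Y|}$. Jensen's inequality then gives

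$$\mathbf E_\nu[t\Phi]\le\ln\mathbf E_\nu e^{t\Phi}\le3\ell|Y|.$$

Draw $\omega$ from $\nu$ and $u$ uniformly from $Y$. With probability at least $3/4$, we have $\operatorname{cap}_\omega(u,Y-u)\le12\ell/t$. Let $g_u$ be the corresponding minimizer. Since $\sum_{x\in Y}g_x\le1$, each $o\in O$ has $g_x(o)>1/2$ for at most one $x$. So $g_u\le1/2$ on $O$ with probability at least $3/4$.

When both events hold, the test function $(2g_u-1)^+$ gives

$$\operatorname{cap}_\omega(u,(Y-u)\cup O)\le48\ell/t.\tag{17}$$

Fix $u$ for which (17) has $\nu$-probability at least $1/2$, and put $Z=Y-u$. We apply Lemma 1 with $Z_1=Z_1'=Z_2=Z$, $Z_2'=Z\cup O$, $\lambda=48\ell$ and

$$f_1=e^{-t\operatorname{cap}(u,Z)}\mathbf 1[\operatorname{cap}(u,Z)\le1/t],\qquad f_2=e^{-t\Phi}\mathbf 1[(17)],\qquad F=e^{12-t\Phi}.$$

Both $f_j$ have the required form. It remains to show that $\Phi(\eta)\le\Phi(b)+12/t$ for compatible triples with $f_1(a)>0$.

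For the term $x=u$, (4) and (15) give $\operatorname{cap}_\eta(u,Z)\le\operatorname{cap}_b(u,Z)+3/t$.

For $x\in Z$, let $h_x$ be the minimizer for $\operatorname{cap}_b(x,(Y-x)\cup U)$. The difference $\mathcal E_b(h_x)-\operatorname{cap}_b(x,Y-x)$ is the rate of excursions from $x$ that visit $U$ and avoid $(Y-x)\cup\{0\}$. For different $x$, these are disjoint families of excursions from $Z\cup\{0\}$ that visit $U$ and miss $u$. By (4), the differences sum to at most $1/t$.

Let $\chi$ be the minimizer for $\operatorname{cap}_a(U,Z)$, so that $\mathcal E_a(\chi)\le2/t$. Put $h=(h_x)_{x\in Z}$, whose Euclidean norm is at most 1 at every node. We use the coordinates of $h'=(1-\chi^2)h$ as test functions in $\eta$. On a link $vv'$ with $\chi(v)\ge\chi(v')$,

$$h'(v)-h'(v')=(1-\chi(v)^2)(h(v)-h(v'))-(\chi(v)^2-\chi(v')^2)h(v').$$

Convexity of the squared norm, with weights $1-\chi(v)^2$ and $\chi(v)^2$, gives $\|\nabla h'\|^2\le\|\nabla h\|^2+4(\nabla\chi)^2$. If $v\in U$, then $\chi(v)=1$ and $h(v)=0$, which gives the stronger bound $\|\nabla h'\|^2\le\min(\|\nabla h\|^2,4(\nabla\chi)^2)$.

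Summing over links as in the proof of (15), we get $\sum_x\mathcal E_\eta(h'_x)\le\sum_x\mathcal E_b(h_x)+8/t$. Altogether, $\Phi(\eta)\le\Phi(b)+12/t$.

Lemma 1 now yields $\pi_t(Z,u)\le C\ell^{12}z_t(O,u)$, because $\mathbf Ef_2\ge\frac12\mathbf Ee^{-t\Phi}$. With (1) and (16), this gives $\bar R(X-u,u)\le C\ell^{13}\bar R(O,u)$. This is a contradiction when $K$ is a large enough multiple of $\ell^{13}$. ■

### Proof of Lemma 4

The claim is immediate if $u\in S\cup O$. Assume otherwise, and omit $u$ from the notation. Write $\Delta_j=\Delta_j(S)$, and call $j$ *regular* if $\Delta_{j-x}\le\Delta_j+x$ for all $x\ge0$.

*Regular levels carry half of the potential.* Let $d_j=\max_{x\ge0}(\Delta_{j-x}-x)$. At a level that is not regular, $d_j=d_{j-1}-1$. At a regular level, $d_j=\Delta_j\le d_{j-1}+1$, since $z_t$ decreases in $t$.

Thus $(d_j^+)^2-(d_{j-1}^+)^2$ is at most $2d_j^+$ at regular levels, and at most $-2d_j^+$ at the others. These differences sum to zero. Hence

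$$\psi(S)\le\sum_jd_j^+\le2\sum_{j\text{ regular}}\Delta_j^+.\tag{18}$$

*Grouping the leaders.* Fix a regular $j$ with $\Delta_j>0$, and let $t=2^j$. Regularity says that $z_{t2^{-x}}(S)\le2^{2x}z_t(S)$. Put $a_o=\log_2(z_t(S)/z_t(S+o))$ and $a=\sum_{o\in O}a_o$.

Partition $O$ into $g\le4a+1$ groups. Each $o$ with $a_o\ge1/4$ forms its own group. The other groups have sums at most $1/2$, and all but one have sums at least $1/4$. By (3) and $1-2^{-y}\le y$, every group $B$ satisfies

$$z_t(S\cup B)\ge\tfrac12\,2^{-\sum_{o\in B}a_o}z_t(S).$$

For $A\supseteq S$ and an integer $x\ge0$, define $w(A,x)=2^{-3x}\pi_{t2^{-x}}(A)/z_t(S)$. By (2), we can choose a pair $(S\cup B,x_B)$ for each group so that the product of their values $w$ is at least $2^{-a}64^{-g}$.

*Merging the groups.* Take pairs $(A,x)$ and $(A',x')$ with $x\le x'$, and put $s=t2^{-x'}$. Lemma 2, (1) and regularity give

$$\pi_{t2^{-x}}(A)\,\pi_s(A')\le C\pi_{s/4}(S)\,z_s(A\cup A')\le C2^{2x'}z_t(S)\,z_s(A\cup A').$$

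By (2), there is then $x''\ge x'$ with

$$w(A,x)\,w(A',x')\le C2^{2x'-3x}\,w(A\cup A',x'').$$

Repeatedly merge the two pairs with the smallest second coordinates, until one pair $(S\cup O,x^*)$ remains. The value $x$ in each merge is at least the value $x'$ in the previous merge. The exponents $2x'-3x$ therefore sum to at most $2x^*$. Using (1),

$$2^{-a}\le C^g2^{2x^*}w(S\cup O,x^*)\le C^g\frac{\bar R(O,u)}{tz_t(S)}\le C^gc_02^{-\Delta_j}.$$

Since $g\le4a+1$, a small enough $c_0$ gives $a\ge\Delta_j/C$.

The gains at level $j$ thus sum to $\sum_o\min(a_o,\Delta_j)\ge\min(a,\Delta_j)\ge\Delta_j/C$. The gains at all other levels are nonnegative. Now (18) proves the lemma, after decreasing $c_0$ if necessary. ■

### Proof of Lemma 5

Fix $\omega$. Let $H_T(u,v)$ be the probability that a walk from $u$ reaches $v$ before $T\cup\{0\}$. Let $G_T$ be the inverse of the submatrix of $L_\omega+I$ on $V\setminus T$, extended by zero. Then

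$$G_T(u,v)=H_T(u,v)R_\omega(T,v)=H_T(v,u)R_\omega(T,u).$$

By the Schur complement formula,

$$R_\omega(T,u)-R_\omega(T+v,u)=H_T(u,v)G_T(u,v)\le G_T(u,v).$$

Put $T_i=S\cup P_{i-1}$, $A_{ui}=H_{P_{i-1}}(u,v_i)$ and $B_{ui}=H_{P_{i-1}}(v_i,u)$. Telescoping over $i$ and using monotonicity in $T$, we obtain

$$\sum_uR_\omega(S,u)\le\sum_{u,i}G_{T_i}(u,v_i)\le\sum_{u,i}\sqrt{A_{ui}R_\omega(S,u)\cdot B_{ui}R_\omega(T_i,v_i)}.$$

The Cauchy–Schwarz inequality gives

$$\sum_uR_\omega(S,u)\le\Big(\max_u\sum_iA_{ui}\Big)\sum_i\Big(\sum_uB_{ui}\Big)R_\omega(T_i,v_i).\tag{19}$$

The coefficients $A_{ui}$ and $B_{ui}$ do not depend on $S$. We bound their sums using the randomness of the ordering.

The sum $\sum_iA_{ui}$ is the expected number of record minima among the indices of the agents visited by a walk from $u$ before it reaches $0$. For a fixed trajectory, the number $N$ of records satisfies $\mathbf E2^N\le\prod_{j\le n}(1+1/j)=n+1$. By Jensen's inequality, $\mathbf E\,2^{\sum_iA_{ui}}\le n+1$.

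The sum $\sum_uB_{ui}$ is the expected number $N'$ of distinct agents visited from $v_i$ before reaching $P_{i-1}\cup\{0\}$. For $i\ge2$, given $v_i$ and the trajectory,

$$\Pr(N'>r)\le\Big(1-\frac{i-1}{n-1}\Big)^r\le e^{-ri/(2n)}.$$

For $i=1$, we have $N'\le n$. In both cases, Jensen's inequality gives $\mathbf E\exp(\frac i{4n}\sum_uB_{ui})\le3$.

By Markov's inequality and a union bound, for each $\omega$ the bounds

$$\sum_iA_{ui}\le C\ell\ \text{ for all }u,\qquad \sum_uB_{ui}\le C\ell n/i\ \text{ for all }i$$

fail with probability at most $0.1/(n\kappa)$ over the ordering. So with probability at least $0.9$, the ordering satisfies them for all $\omega$ outside a set of $\mu$-measure at most $1/(n\kappa)$.

That set contributes at most $1/\kappa$ to $\bar R(S)$. The sum in (6) is at least $1/\kappa$ unless $S=V$, in which case both sides vanish. Averaging (19) over the remaining configurations proves (6). ■
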